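\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{\LARGE\bf Memoryless Social Learning from Belief Samples:\\ General State Spaces and Centralized Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents on a strongly connected network who receive recurring private signals about an unknown state, and who show their neighbors only one sample from their current belief in each round. JafariNodeh, Ajorlou and Jadbabaie showed that such agents can learn when there are finitely many states and each agent keeps count of all her neighbors' past declarations. We show that neither finiteness nor the counts are needed. Under our rule, an agent moves her belief toward the samples she hears and, with the same total weight, away from the sample she has just declared. Her belief is all she carries to the next round. On a compact state space, all beliefs almost surely converge to the truth along a set of times of density one, with no parameter to tune. On a finite state space they converge along all times, with $O(\log T)$ wrong actions in $T$ rounds. With a suitable gain and notion of similarity between states, the time-averaged error of every agent attains the usual contraction rate of a Bayesian who sees all signals. In regular parametric models this requires no knowledge of the other agents' likelihoods. When the likelihoods are commonly known it holds in general, including nonparametric models, and $m$ well-separated states are resolved in $O(\log m)$ rounds. Without that knowledge, every rule needs $\Omega(m/\log m)$ rounds in the worst case.
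\end{abstract}

\section{Introduction and related work}

Models of non-Bayesian social learning explain how a group can identify a state of the world that none of its members could identify alone. In \cite{JMST}, agents average their neighbors' beliefs with a Bayesian update of their own. They learn whenever the network is strongly connected and the states are collectively distinguishable. Log-linear versions of this rule are analyzed in \cite{LJS,MTJ}, and concentration rates for a continuum of states are given in \cite{NOU,WU}. These rules have \emph{imperfect recall} \cite{MTJ}: the past enters only through current beliefs. Their cost lies in communication, since every message is an entire probability distribution.

For finitely many states, the cost can be lowered by quantizing or sparsifying beliefs \cite{MRBS,TU}. These schemes keep exponential convergence, but they rely on specially encoded messages and on additional stored variables. The transient bound in \cite{TU} also grows polynomially with the number of states.

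A simpler message is a single state drawn from the sender's belief. It was proposed in \cite{SAJ}, where substituting samples into the rule of \cite{JMST} is shown to allow mislearning. The work closest to ours is \cite{JAJ}, which restores almost sure learning on finite state spaces. It does so by giving up imperfect recall: each agent maintains a separate private posterior and the empirical distribution of each neighbor's actions. Fully Bayesian agents who share samples are studied in \cite{DMS}. They receive one signal each, reason about the whole network, and reach the pooled posterior in the limit. For a fixed finite state space, it is also known that observing only actions limits the exponent of the error probability \cite{HMST,Brandl}.

This leaves open the case in which samples save the most. When the state is a vector or a function, a belief is an infinite-dimensional object, while a sample is still one point. Can a simple agent learn such a state from samples, and how much accuracy does she lose? We answer these questions with a single time-invariant rule that has imperfect recall.
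\begin{enumerate}
\item On every compact state space, on every strongly connected directed network, and for every value of the rule's gain, the agents learn on average with probability one (Theorem~\ref{thm:compact}).
\item On finite state spaces they learn in the sense of \cite{SAJ,JAJ}. False beliefs are at most $t^{-1+o(1)}$ at every agent (Theorem~\ref{thm:finite}). The exponent obtained in \cite{JAJ} shrinks geometrically with the distance to the nearest informed agent.
\item In time-averaged loss, the beliefs attain the contraction rate that the standard prior mass condition gives to an observer of all signals, up to constant factors (Theorem~\ref{thm:rate} and Corollary~\ref{cor:rates}). Proposition~\ref{prop:lower} shows that, for general models, this requires some shared knowledge of the likelihoods.
\end{enumerate}
We assume throughout that the model is well specified, and we do not address the computational cost of sampling. When the prior has no atom at the true state, we do not prove convergence of beliefs along \emph{all} times.

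Several of our ingredients come from elsewhere. Subtracting one's own message in order to preserve a network average is a device from quantized consensus \cite{FCFZ}, and it is applied to compressed beliefs in \cite{TU}. Updating a log-density by observed features minus self-generated features is the idea behind herding \cite{Welling,CWS}. Our treatment of private signals follows the theory of fractional posteriors \cite{WH,Zhang} and of cumulative Bayes risk \cite{Barron}. The averaging over time lags in Section~\ref{sec:compact} is in the spirit of Zames--Falb multipliers \cite{ZF}, and Section~\ref{sec:finite} uses fluid limits as in \cite{Dai}.

\section{Mathematical model}

There are $n\ge2$ agents, indexed by $[n]$. The state lies in a separable metric space $\Theta$. Its true value is $\theta^*$, and $\Prob$ and $\E$ always refer to this value. At each time $t=1,2,\dots$, agent $i$ privately observes a signal $\omega_{it}$ in a standard Borel space. In state $\theta$ the signal has density $l_i(\cdot|\theta)$ with respect to a fixed $\sigma$-finite measure, where $l_i$ is positive and jointly measurable. Signal profiles are i.i.d.\ over time and may be dependent across agents.

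The network is an irreducible row-stochastic matrix $A=(a_{ij})$ with positive diagonal, so that $0<a_{ii}<1$. Agent $i$ sees the actions of agent $j$ when $a_{ij}>0$. We write $v$ for the stationary distribution of $A$, which the agents need not know. The network is \emph{reversible} if $v_ia_{ij}=v_ja_{ji}$ for all $i,j$, as when $A$ is symmetric.

A declared state should also lend support to the states that resemble it. The agents therefore share a notion of similarity.

\begin{definition}
A \emph{similarity kernel} is a function $k(\theta,\theta')=\langle\phi(\theta),\phi(\theta')\rangle$ with values in $[0,1]$, where $\phi$ is a measurable map from $\Theta$ to the unit sphere of a separable real Hilbert space $\cH$. It is \emph{characteristic} if every probability measure $\nu$ on $\Theta$ is determined by $\int\phi\,d\nu$.
\end{definition}

The kernels $\mathbf 1\{\theta=\theta'\}$ on a finite set and $e^{-|\theta-\theta'|}$ on $\R^d$ are characteristic. Every compact metric space has a continuous characteristic kernel. Indeed, let $(f_p)_{p\ge1}$ be dense among the continuous functions $f:\Theta\to[0,1]$, and take $k(\theta,\theta')=\sum_p2^{-p}\cos(f_p(\theta)-f_p(\theta'))$. Then $\int\phi\,d\nu$ determines $\int\sin f\,d\nu$ for all such $f$, and hence determines $\nu$.

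All agents start from a common prior, $\mu_{i0}=\Pi$, and use a common \emph{gain} $\eta>0$. In round $t\ge0$ they independently draw and declare actions $c_{it}\sim\mu_{it}$. Each then receives her next signal and sets
\begin{equation}\label{eq:rule}
\mu_{i,t+1}(d\theta)\;\propto\;\mu_{it}(d\theta)\;l_i(\omega_{i,t+1}|\theta)^{a_{ii}}\,
\exp\Big(\eta\sum_{j}a_{ij}\big[k(\theta,c_{jt})-k(\theta,c_{it})\big]\Big).
\end{equation}
As in \cite{JAJ}, private evidence is weighted by the self-confidence $a_{ii}$. We write $\hat\mu_{iT}=\frac1T\sum_{t<T}\delta_{c_{it}}$ for the empirical distribution of agent $i$'s actions. It is used only in the analysis.

\section{Model discussion and preliminaries}

Let $h_i(\theta,\theta')\in[0,1]$ be agent $i$'s Hellinger distance, given by $h_i(\theta,\theta')^2=1-\int\sqrt{l_i(\cdot|\theta)l_i(\cdot|\theta')}$. Put
\[
h_i(\theta)=h_i(\theta,\theta^*),\qquad
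D(\theta)=\sum_iv_ia_{ii}\,\mathrm{KL}\big(l_i(\cdot|\theta^*)\,\|\,l_i(\cdot|\theta)\big).
\]
We make two standing assumptions. The first is \emph{collective distinguishability}: for every $\theta\ne\theta^*$, some agent has $h_i(\theta)>0$. The second is the prior support condition of Schwartz \cite{Schwartz}: $\Pi(D\le\epsilon)>0$ for every $\epsilon>0$. The difficulty of the statistical problem is measured by the nondecreasing sequence
\[
\cC_T=\inf_{\epsilon>0}\big\{T\epsilon-\log\Pi(D\le\epsilon)\big\}.
\]

\begin{definition}
Along a sample path, agent $i$ \emph{learns} if $\mu_{it}\to\delta_{\theta^*}$ weakly. She \emph{learns on average} if $\hat\mu_{iT}\to\delta_{\theta^*}$ weakly and $\mu_{it}\to\delta_{\theta^*}$ weakly along a set of times of density one.
\end{definition}

To compare \eqref{eq:rule} with earlier rules, write the log-linear rule with full belief sharing as
\[
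\mu_{i,t+1}(\theta)\propto\mu_{it}(\theta)\,l_i(\omega_{i,t+1}|\theta)\prod_j\Big(\frac{\mu_{jt}(\theta)}{\mu_{it}(\theta)}\Big)^{a_{ij}}.
\]
Our rule replaces each belief $\mu_{jt}(\theta)$ in the product by the sketch $e^{\eta k(\theta,c_{jt})}$. It does this to the agent's own belief too, although she knows that belief exactly. The rule of \cite{JAJ} instead takes a geometric mean of a private posterior and the neighbors' empirical distributions. With an atomless prior these measures are mutually singular, so that rule is not defined.

\begin{remark}
The weight on one's own action has to be exact. Take $\Theta$ finite, with the uniform prior and the indicator kernel, and multiply $k(\theta,c_{it})$ in \eqref{eq:rule} by $1+\delta$ in each term with $j\ne i$. A unanimous round then adds $-\eta\delta(1-a_{ii})$ to agent $i$'s log-odds of the declared state. If $\delta<0$ and all log-likelihood ratios are small enough, these log-odds grow linearly for as long as unanimity lasts. A false unanimity then lasts forever with positive probability. If $\delta>0$ and all agents learned, rounds unanimous on $\theta^*$ would have density one. An agent with uninformative signals would then drive her belief in $\theta^*$ to zero, a contradiction.
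\end{remark}

We now fix notation. Let $\cF_t$ be generated by the signals up to time $t$ and the actions before round $t$. Define the loss $r$ and the centered features $\varphi$ by
\[
r(\theta)=1-k(\theta,\theta^*),\qquad\varphi(\theta)=\phi(\theta)-\phi(\theta^*),\qquad\text{so that}\quad\|\varphi(\theta)\|^2=2r(\theta).
\]
Give $\cH^n$ the inner product $\langle X,Y\rangle_v=\sum_iv_i\langle X_i,Y_i\rangle$, and let $\cL=\mathrm{Id}-A$. Stationarity of $v$ gives $\|\cL X\|_v\le2\|X\|_v$ and
\[
\cE(X):=\tfrac12\sum_{i,j}v_ia_{ij}\|X_i-X_j\|^2=\langle X,\cL X\rangle_v .
\]
The spectral gap $\gamma\in(0,2]$ is the largest constant such that $\gamma\sum_{i,j}v_iv_j\|X_i-X_j\|^2\le2\cE(X)$ for all $X$. We will follow the quantities
\[
X_t=(\varphi(c_{it}))_{i\in[n]},\qquad\bar X_t=\E[X_t|\cF_t]=\Big(\int\varphi\,d\mu_{it}\Big)_{i\in[n]},\qquad N_t=\sum_{s<t}X_s,
\]
\[
\rho_{it}=\int r\,d\mu_{it},\qquad H_t=\sum_iv_i\int h_i^2\,d\mu_{it}.
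\]
Note that $\|X_t\|_v^2\le2$ and $\cE(X_t)\le1$.

Finally, let $\kappa=2\min_i\min(a_{ii},1-a_{ii})\in(0,1]$. The function $a\mapsto\int l_i(\cdot|\theta)^al_i(\cdot|\theta^*)^{1-a}$ is convex. It equals $1$ at $a=0$ and $a=1$, and it equals $1-h_i(\theta)^2$ at $a=\frac12$. Therefore
\begin{equation}\label{eq:affinity}
\E\Big[\Big(\frac{l_i(\omega_{it}|\theta)}{l_i(\omega_{it}|\theta^*)}\Big)^{a_{ii}}\Big]\le1-\kappa h_i(\theta)^2 .
\end{equation}

\section{Main Results}

\subsection{Conservation of evidence}

We first show that communication under \eqref{eq:rule} moves evidence between agents without creating any. Let
\[
L_{it}(\theta)=\sum_{s=1}^t\log\frac{l_i(\omega_{is}|\theta)}{l_i(\omega_{is}|\theta^*)},\qquad
u_{it}(\theta)=-\eta\,\langle\varphi(\theta),(\cL X_t)_i\rangle .
\]
The function $u_{it}$ is the argument of the exponential in \eqref{eq:rule} minus its value at $\theta^*$, so $|u_{it}|\le2\eta$. Iterating the rule gives
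\begin{equation}\label{eq:closed}
\mu_{it}(d\theta)=\frac{e^{x_{it}(\theta)}}{Z_{it}}\,\Pi(d\theta),\qquad
x_{it}(\theta)=a_{ii}L_{it}(\theta)-\eta\langle\varphi(\theta),(\cL N_t)_i\rangle,
\end{equation}
where $Z_{it}=\int e^{x_{it}}d\Pi$. By \eqref{eq:affinity} we have $\E Z_{it}\le e^{2\eta t}$, so the beliefs are almost surely well defined. Our potential function is
\[
V_t=\sum_iv_i\log Z_{it},\qquad V_0=0 .
\]

\begin{lemma}\label{lem:conserve}
Each $V_t$ is integrable and $\E V_t\ge-\cC_t$. Moreover, $\liminf_{t\to\infty}V_t/t\ge0$ almost surely.
\end{lemma}

\begin{proof}
Since $v^\top\cL=0$, the actions cancel in the weighted sum of the exponents: $\sum_iv_ix_{it}=\sum_iv_ia_{ii}L_{it}$. Fix $\epsilon>0$ and let $\nu=\Pi(\cdot\,|\,D\le\epsilon)$. Jensen's inequality, applied to each $Z_{it}$, gives
\[
V_t\ge\log\Pi(D\le\epsilon)+\int\sum_iv_ia_{ii}L_{it}\,d\nu .
\]
The last term is a sum of $t$ i.i.d.\ integrable variables with mean $-\int D\,d\nu\ge-\epsilon$. The claims follow by taking expectations and by the strong law of large numbers, since $\epsilon$ is arbitrary. The positive part of $V_t$ is integrable because $\E Z_{it}<\infty$.
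\end{proof}

For a large gain, the sampling noise in one round can exceed the progress made in that round. We therefore compare the potential at two arbitrary times.

\begin{lemma}\label{lem:two}
For $0\le s<t$ there is an $\cF_t$-measurable $\Xi_{s,t}>0$ with $\E[\Xi_{s,t}|\cF_s]\le1$ such that
\begin{equation}\label{eq:two}
\eta\,\langle\bar X_t,\cL(N_t-N_s)\rangle_v+\kappa(t-s)H_t\;\le\;V_s-V_t+\log\Xi_{s,t}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Xi^i=\int\exp\big(a_{ii}(L_{it}-L_{is})+\kappa(t-s)h_i^2\big)\,d\mu_{is}$. The signals after time $s$ are independent of $\cF_s$. Hence \eqref{eq:affinity} and the inequality $(1-z)e^z\le1$ give $\E[\Xi^i|\cF_s]\le1$. By \eqref{eq:closed},
\[
\Xi^i=\frac{Z_{it}}{Z_{is}}\int\exp\Big(\eta\big\langle\varphi,(\cL(N_t-N_s))_i\big\rangle+\kappa(t-s)h_i^2\Big)\,d\mu_{it}.
\]
Take logarithms, apply Jensen's inequality to the integral, and sum with weights $v_i$. This gives \eqref{eq:two} with $\sum_iv_i\log\Xi^i$ as the last term. By concavity of the logarithm, we may take $\Xi_{s,t}=\sum_iv_i\Xi^i$.
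\end{proof}

\subsection{Learning on compact state spaces}\label{sec:compact}

On a directed network $\cL$ is not self-adjoint, so the first term of \eqref{eq:two} does not telescope. The next lemma shows that harmonic weights on the time lags keep its antisymmetric part bounded, while the weight on long-run disagreement grows without bound.

\begin{lemma}\label{lem:fourier}
Let $K\ge1$ and $\Lambda=\sum_{\ell=1}^K1/\ell$, and put $X_t=0$ for $t<0$. On every sample path,
\[
Q_T:=\sum_{t<T}\sum_{\ell=1}^K\frac1\ell\langle X_t,\cL X_{t-\ell}\rangle_v\;\ge\;\frac{\Lambda}{4T}\,\cE(N_T)-20T-5\Lambda K^2 .
\]
\end{lemma}

\begin{proof}
Complexify $\cH$, with the inner product conjugate-linear in its first argument, so that $\cE(X)=\operatorname{Re}\langle X,\cL X\rangle_v$. All integrals below are over $\xi\in[-\pi,\pi]$ with respect to $d\xi/2\pi$. Put
\[
F(\xi)=\sum_{t=0}^{T-1}X_te^{\mathrm it\xi},\qquad\Gamma(\xi)=\sum_{\ell=1}^K\frac{e^{\mathrm i\ell\xi}}\ell,
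\qquad\text{so that}\quad Q_T=\int\Gamma\,\langle F,\cL F\rangle_v .
\]
Let $\Gamma_0(\xi)$ be the real part of the sum of those terms of $\Gamma$ with $\ell\le1/|\xi|$. Since $\cos1>\frac12$, we have $\Gamma_0\ge0$ everywhere and $\Gamma_0\ge\Lambda/2$ for $|\xi|\le1/K$. The imaginary part of the same terms is at most $1$ in absolute value. By Abel summation, the sum of the remaining terms has modulus at most $|\xi|/|\sin(\xi/2)|\le\pi$. Thus $|\Gamma-\Gamma_0|\le5$. Parseval's identity gives $\int\|F\|_v^2\le2T$, and so
\[
Q_T\ge\int\Gamma_0\,\cE(F)-10\int\|F\|_v^2\ge\frac\Lambda2E_0-20T,\qquad\text{where }E_0=\int_{|\xi|\le1/K}\cE(F).
\]

It remains to bound $E_0$ from below. With $\Delta(\xi)=\sum_{t=0}^{T-1}e^{-\mathrm it\xi}$ we have $N_T=\int\Delta F$ and $\int|\Delta|^2=T$. Also $|\Delta|\le\pi K$ for $|\xi|>1/K$, and $\int\cE(F)=\sum_{t<T}\cE(X_t)\le T$. Since $\sqrt{\cE}$ is a seminorm, the Cauchy--Schwarz inequality gives
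\[
\sqrt{\cE(N_T)}\le\sqrt{TE_0}+\pi K\sqrt T .
\]
Hence $E_0\ge\cE(N_T)/(2T)-\pi^2K^2$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:compact}
Let $\Theta$ be compact, let each $h_i(\cdot)$ be lower semicontinuous, and let $k$ be continuous and characteristic. Then for every gain $\eta>0$, with probability one, all agents learn on average.
\end{theorem}

\begin{proof}
Fix $K$. Let $w_\ell=\frac1\ell-\frac1{\ell+1}$ for $\ell<K$, and let $w_K=\frac1K$. Then $\sum_{\ell\ge p}w_\ell=1/p$ for $p\le K$, and $\sum_\ell\ell w_\ell=\Lambda$. Take $s=t-\ell$ in \eqref{eq:two}, multiply by $w_\ell$, and sum over $\ell\le K$ and $K\le t<T$:
\[
\eta\sum_{t=K}^{T-1}\sum_{\ell=1}^K\frac1\ell\langle\bar X_t,\cL X_{t-\ell}\rangle_v+\kappa\Lambda\sum_{t=K}^{T-1}H_t
\le\sum_{\ell=1}^Kw_\ell\sum_{t=K}^{T-1}\big(V_{t-\ell}-V_t+\log\Xi_{t-\ell,t}\big).
\]
The right side is almost surely at most $o(T)$. Indeed, for each $\ell$ the potentials telescope to $\ell$ fixed terms minus $V_{T-\ell}+\dots+V_{T-1}$, and Lemma~\ref{lem:conserve} applies. Along each residue class of $t$ modulo $\ell$, the running products of $\Xi_{t-\ell,t}$ form a nonnegative supermartingale, so they are almost surely bounded.

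On the left side, replacing $\bar X_t$ by $X_t$ adds a martingale with bounded increments, which is almost surely $o(T)$. Including the rounds $t<K$ adds $O(1)$. Lemma~\ref{lem:fourier} now gives
\[
\limsup_{T\to\infty}\Big[\frac\eta4\,\cE(N_T/T)+\frac\kappa T\sum_{t<T}H_t\Big]\le\frac{20\eta}\Lambda\quad\text{almost surely.}
\]
Since $\Lambda\to\infty$ with $K$, both terms in the bracket tend to zero. The strong law for bounded martingale differences then gives $\int h_i^2\,d\hat\mu_{iT}\to0$ for every $i$.

Let $(\nu_1,\dots,\nu_n)$ be a weak limit point of $(\hat\mu_{1T},\dots,\hat\mu_{nT})$. The $i$th coordinate of $N_T/T$ is $\int\varphi\,d\hat\mu_{iT}$, and $\varphi$ is continuous. Since $\cE(N_T/T)\to0$, the vectors $\int\varphi\,d\nu_i$ coincide. The kernel is characteristic, so all $\nu_i$ equal one measure $\nu$. Lower semicontinuity gives $\int h_i^2\,d\nu=0$ for every $i$, and collective distinguishability gives $\nu=\delta_{\theta^*}$. By compactness, $\hat\mu_{iT}\to\delta_{\theta^*}$.

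In particular $\int r\,d\hat\mu_{iT}\to0$, and the martingale strong law gives $\frac1T\sum_{t<T}\rho_{it}\to0$. Therefore $\sum_i\rho_{it}\to0$ along a set of times of density one. The function $r$ is continuous and vanishes only at $\theta^*$, so $\mu_{it}\to\delta_{\theta^*}$ along this set.
\end{proof}

\subsection{The number of wrong actions on a finite state space}\label{sec:finite}

For finitely many states we can remove the exceptional times. We will repeatedly use L\'evy's form of the Borel--Cantelli lemma: almost surely, events $E_t\in\cF_{t+1}$ occur infinitely often if and only if $\sum_t\Prob(E_t|\cF_t)=\infty$.

\begin{theorem}\label{thm:finite}
Let $|\Theta|=m<\infty$, let $\Pi$ have full support, and let $k$ be characteristic. For every $\eta>0$, with probability one, every agent learns, and
\[
1-\mu_{it}(\theta^*)\le t^{-1+o(1)},\qquad\#\{t<T:\ c_{it}\ne\theta^*\}=O(\log T).
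\]
\end{theorem}

\begin{proof}
All statements below hold almost surely. Let $y_{it}(\theta)=\log\big(\mu_{it}(\theta)/\mu_{it}(\theta^*)\big)$, which differs from $x_{it}(\theta)$ by a term independent of $t$.

\emph{Step 1: states that an agent can rule out herself.}
Theorem~\ref{thm:compact} gives $N_t=o(t)$. If $h_i(\theta)>0$, then \eqref{eq:closed} and the strong law give $\limsup_ty_{it}(\theta)/t<0$. Thus $\mu_{it}(\theta)$ decays exponentially, and agent $i$ declares $\theta$ finitely often. Let
\[
\Theta_i=\{\theta:h_i(\theta)=0\},\qquad\cI=\{(i,\theta):\theta\in\Theta_i,\ \theta\ne\theta^*\}.
\]
If $\cI$ is empty we are done, so assume it is not. Let $\mathbf n_t\in\R^{\cI}$ count the declarations of each pair before round $t$, and let $y_t=(y_{it}(\theta))_{(i,\theta)\in\cI}$. By \eqref{eq:closed}, the vector $y_t+M\mathbf n_t$ is eventually constant, where
\[
M_{(i,\theta),(j,\theta')}=\eta\,\cL_{ij}\langle\varphi(\theta),\varphi(\theta')\rangle .
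\]
There is a constant $b>0$ such that
\begin{equation}\label{eq:coercive}
\sum_{(i,\theta)\in\cI}v_i\,p_{i\theta}(Mp)_{i\theta}\ge b\|p\|_1^2\qquad\text{for all }p\in\R^{\cI}.
\end{equation}
To see this, extend $p$ by zero to all pairs with $\theta\ne\theta^*$. The left side equals $\eta\cE(W)$, where $W_i=\sum_{\theta\ne\theta^*}p_{i\theta}\varphi(\theta)$. If it vanishes, all $W_i$ are equal. The vectors $\varphi(\theta)$, $\theta\ne\theta^*$, are linearly independent because $k$ is characteristic, so $p_{i\theta}$ does not depend on $i$. Collective distinguishability then forces $p=0$.

\emph{Step 2: declared states are nearly the most likely ones.}
Call round $t$ \emph{faulty} if $(i,c_{it})\in\cI$ for some $i$, and let $q_t$ be the probability of this given $\cF_t$. Let $Y_t$ be the largest coordinate of $y_t$, and let $\Psi_{it}=\max_{\theta\in\Theta_i}y_{it}(\theta)\ge0$. By Step 1, for all large $t$,
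\begin{equation}\label{eq:q}
\tfrac1m\min(1,e^{Y_t})\le q_t\le nm\,e^{Y_t}.
\end{equation}
There are infinitely many faulty rounds $t_1<t_2<\cdots$. Otherwise $Y_t$ would be eventually constant and $\sum_tq_t$ would diverge, contradicting L\'evy's lemma. Let $\ell_t$ be one plus the number of faulty rounds before $t$. Then $\E\sum_tq_t/\ell_t^2\le\sum_\ell\ell^{-2}$, so
\begin{equation}\label{eq:summable}
\sum_tq_t/\ell_t^2<\infty .
\end{equation}
We claim that for all large $t$ and all $i$,
\begin{equation}\label{eq:greedy}
y_{it}(c_{it})\ge\Psi_{it}+\min(0,Y_t)-2\log\ell_t .
\end{equation}
Since $\mu_{it}(\theta)\le e^{y_{it}(\theta)-\Psi_{it}}$, the conditional probability of a violation is at most $nm\min(1,e^{Y_t})/\ell_t^2$. This is summable by \eqref{eq:q} and \eqref{eq:summable}, which proves the claim.

\emph{Step 3: a fluid limit along the faulty rounds.}
For each $K$, define $z^K:[0,1]\to\R^{\cI}$ by $z^K(0)=0$, $z^K(\ell/K)=\mathbf n_{t_\ell}/K$ for $1\le\ell\le K$, and linear interpolation. These functions are uniformly Lipschitz. Let $z$ be any uniform subsequential limit as $K\to\infty$, and let $p=z'$. Almost everywhere we have $p\ge0$, $\|p\|_1\ge1$, and
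\[
p_{i\theta^*}:=1-\sum_{\theta\in\Theta_i\setminus\{\theta^*\}}p_{i\theta}\ge0 .
\]
Here $p_{i\theta^*}$ is the limiting frequency with which agent $i$ declares $\theta^*$ in faulty rounds. Put $\bar y=-Mz$ and $\bar y_{i\theta^*}=0$, and define $\bar Y$ and $\bar\Psi_i$ from $\bar y$ as in Step 2. These are the uniform limits of the corresponding quantities at times $t_\ell$, divided by $K$.

Consider a point of $(0,1)$ where all these functions are differentiable. For $\theta\in\Theta_i$,
\begin{equation}\label{eq:support}
p_{i\theta}>0\quad\Longrightarrow\quad\bar y_{i\theta}\ge\bar\Psi_i+\min(0,\bar Y).
\end{equation}
Indeed, if the inequality fails, then it fails by a fixed margin on a neighborhood. For large $K$, \eqref{eq:greedy} then forbids agent $i$ to declare $\theta$ in the corresponding faulty rounds.

Suppose $\bar Y>0$ at such a point. By \eqref{eq:support}, $p_{i\theta}>0$ implies that the nonnegative function $\bar\Psi_i-\bar y_{i\theta}$ vanishes there, and so does its derivative. By \eqref{eq:coercive},
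\[
\Big(\sum_iv_i\bar\Psi_i\Big)'=\sum_iv_i\sum_{\theta\in\Theta_i}p_{i\theta}\,\bar y_{i\theta}'\le-b\|p\|_1^2<0 .
\]
The function $\sum_iv_i\bar\Psi_i$ is Lipschitz and nonnegative, starts at zero, and is positive exactly where $\bar Y>0$. It must therefore vanish identically, so $\bar Y\le0$.

Now \eqref{eq:support} says that $\bar y_{i\theta}=\bar Y$ whenever $(i,\theta)\in\cI$ and $p_{i\theta}>0$. The same argument gives $\bar Y'\sum_{\cI}v_ip_{i\theta}\le-b\|p\|_1^2$, and hence $\bar Y'\le-b$ almost everywhere. This holds for every subsequential limit. Writing $Y^{\ell}=Y_{t_\ell}$, we conclude that
\begin{equation}\label{eq:Y}
Y^K\le-bK+o(K),\qquad Y^K\le\min_{\ell\le K}Y^\ell+o(K).
\end{equation}

\emph{Step 4: return to real time.}
For large $\ell$ and $t_{\ell-1}<t\le t_\ell$ we have $\ell_t=\ell$ and $Y_t=Y^\ell<0$. So \eqref{eq:q} and \eqref{eq:summable} give $t_\ell-t_{\ell-1}\le\ell^2e^{-Y^\ell}$ for large $\ell$. Summing over $\ell\le K$ and using \eqref{eq:Y},
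\[
\log t_K\le-Y^K+o(K)=(1+o(1))\,|Y^K| .
\]
Hence $Y_t\le-(1-o(1))\log t$. Together with Step 1, this proves the first bound.

By \eqref{eq:q} and \eqref{eq:Y}, eventually $q_t\le e^{-b\ell_t/2}$. The event that round $t$ is faulty and $\ell_t\ge(4/b)\log t$ thus eventually has conditional probability at most $t^{-2}$. It occurs finitely often, which proves the second bound.
\end{proof}

\begin{remark}
Whenever some agent cannot identify $\theta^*$ alone, Step 2 shows that $\sum_tq_t=\infty$. The exponent $-1$ is then the best possible for this rule.
\end{remark}

\subsection{Sharing the loss among the agents}

To obtain rates we need a quantitative form of collective distinguishability. It asks that the loss be divisible into $n$ parts, each visible to the kernel and each controlled by one agent's signals. From here on, $\Theta$ need not be compact and $k$ need not be characteristic.

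\begin{definition}
The kernel \emph{resolves} $\theta^*$ with constants $B,G>0$ if there are functions $\psi_j=\beta_j+\langle g_j,\phi(\cdot)\rangle$, with $\beta_j\in\R$ and $g_j\in\cH$, such that on $\Theta$
\[
r\le\sum_jv_j\psi_j,\qquad\psi_j\le Bh_j\ \text{ for all }j,\qquad\sum_jv_j\|g_j\|^2\le G^2 .
\]
\end{definition}

\begin{lemma}\label{lem:transfer}
Suppose that $k$ resolves $\theta^*$. For probability measures $\nu_1,\dots,\nu_n$ on $\Theta$ and $W_i=\int\varphi\,d\nu_i$,
\[
\Big(\sum_iv_i\Big(\int r\,d\nu_i\Big)^2\Big)^{1/2}\le B\sum_jv_j\int h_j\,d\nu_j+G\sqrt{2\cE(W)/\gamma}.
\]
\end{lemma}

\begin{proof}
We have $\int\psi_j\,d\nu_i=\int\psi_j\,d\nu_j+\langle g_j,W_i-W_j\rangle$. Summing with weights $v_j$ and using the Cauchy--Schwarz inequality,
\[
\int r\,d\nu_i\le B\sum_jv_j\int h_j\,d\nu_j+G\Big(\sum_jv_j\|W_i-W_j\|^2\Big)^{1/2}.
\]
Minkowski's inequality and the definition of $\gamma$ complete the proof.
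\end{proof}

Part (a) of the next lemma shows that every model has a resolving kernel with constants that depend only on $n$. The kernels in parts (b) and (c) do not depend on the likelihoods.

\begin{lemma}\label{lem:kernels}
\begin{enumerate}
\item[(a)] The \emph{Hellinger kernel} $k(\theta,\theta')=1-\sum_jv_jh_j(\theta,\theta')$ is a similarity kernel. It resolves $\theta^*$ with $B=1$ and $G^2=n$.
\item[(b)] Let $\Theta\subset\R^d$ be compact and let each $h_j(\cdot)$ be continuous. Suppose that $h_j(\theta^*+z)^2=z^\top J_jz+o(|z|^2)$ for symmetric matrices $J_j$ with $\sum_jv_jJ_j$ positive definite. Then $k(\theta,\theta')=e^{-|\theta-\theta'|}$ resolves $\theta^*$.
\item[(c)] Let $\Theta$ be a subset of a separable Hilbert space, and suppose that $\|\theta-\theta^*\|\le Ch_1(\theta)$ on $\Theta$. Then $k(\theta,\theta')=e^{-\|\theta-\theta'\|}$ resolves $\theta^*$ with $B=C/v_1$ and $G^2=1/v_1$.
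\end{enumerate}
\end{lemma}

In a smooth model, $8J_j$ is agent $j$'s Fisher information. Part (b) allows every $J_j$ to be singular and makes no convexity assumption.

\begin{proof}
(a) On $[0,1]$ we have $1-\sqrt{1-x}=\sum_{p\ge1}\alpha_px^p$, with $\alpha_p>0$ and $\sum_p\alpha_p=1$. Regard $\sqrt{l_j(\cdot|\theta)}$ as a unit vector in $L^2$, and set
\[
\phi_j(\theta)=\bigoplus_{p\ge1}\sqrt{\alpha_p}\,\Big(\sqrt{l_j(\cdot|\theta)}\Big)^{\otimes p},\qquad\phi=\bigoplus_j\sqrt{v_j}\,\phi_j .
\]
Then $\langle\phi_j(\theta),\phi_j(\theta')\rangle=1-h_j(\theta,\theta')$, so $\phi$ is a feature map for $k$. Take $\psi_j=h_j=1-\langle\phi_j(\theta^*),\phi_j(\cdot)\rangle$. The corresponding $g_j$ has $\|g_j\|^2=1/v_j$.

(b) Translate so that $\theta^*=0$. The Fourier transform of $e^{-|z|}$ is a positive multiple of $(1+|\xi|^2)^{-\sigma}$, where $\sigma=(d+1)/2$. Hence the reproducing kernel Hilbert space of $k$ on $\R^d$ is the Sobolev space $H^\sigma(\R^d)$ \cite[Cor.~10.13]{Wendland}. It suffices to find suitable functions $\psi_j$ in this space.

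Choose $\lambda>0$ with $\sum_jv_jJ_j\succeq2\lambda\,\mathrm{Id}$. Let $f_j(z)=z^\top J_jz/|z|-\lambda|z|$, with $f_j(0)=0$, so that $\sum_jv_jf_j\ge\lambda|z|$. For some $\delta,C>0$ and all $z\in\Theta$ with $0<|z|\le\delta$,
\[
f_j(z)\le h_j(z)^2/|z|\le Ch_j(z).
\]
Let $\chi_0:\R^d\to[0,1]$ be smooth, equal to $1$ for $|z|\le\delta/2$, and equal to $0$ for $|z|\ge\delta$. Near each point of the compact set $\Theta'=\{z\in\Theta:|z|\ge\delta/2\}$, some $h_j$ is bounded away from zero. A finite cover therefore yields nonnegative $\chi_1,\dots,\chi_n\in C_c^\infty(\R^d)$ with $\sum_{j\ge1}\chi_j\ge1$ on $\Theta'$ and $\chi_j\le C'h_j$ on $\Theta$. Put
\[
\psi_j=\chi_0f_j/\lambda+\chi_j/v_j .
\]
On $\Theta$ we have $\sum_jv_j\psi_j\ge\min(|z|,1)\ge r$, and each $\psi_j$ is at most a constant times $h_j$.

It remains to check that $\chi_0f_j\in H^\sigma$. The function $F_j(z)=(\chi_0(z)-\chi_0(2z))f_j(z)$ lies in $C_c^\infty$. By homogeneity of $f_j$,
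\[
\chi_0f_j=\sum_{\ell\ge0}2^{-\ell}F_j(2^\ell\,\cdot).
\]
The $\ell$th term has $H^\sigma$ norm at most $2^{-\ell}2^{\ell(\sigma-d/2)}\|F_j\|_{H^\sigma}=2^{-\ell/2}\|F_j\|_{H^\sigma}$, so the series converges in $H^\sigma$.

(c) The kernel is positive definite because it is a mixture of Gaussian kernels. Take $\psi_1=r/v_1$, and $\psi_j=0$ for $j>1$.
\end{proof}

\subsection{Learning at the centralized rate}

\begin{theorem}\label{thm:rate}
Suppose that $k$ resolves $\theta^*$ with constants $B$ and $G$.
\begin{enumerate}
\item[(i)] On every strongly connected network, if $\eta\le\eta_0:=\min\big\{\frac14,\frac{\sqrt\kappa}{12B},\frac\gamma{128G^2}\big\}$, then for all $T\ge1$,
\[
\sum_{t<T}\sum_iv_i\,\E\rho_{it}^2\le8\max\Big\{\frac{B^2}\kappa,\frac{G^2}{\gamma\eta}\Big\}\,\cC_T .
\]
If in addition $\Pi(\{\theta^*\})>0$, then $\rho_{it}\to0$ almost surely for every $i$.
\item[(ii)] On a reversible network, for every $\eta>0$ and all $T\ge1$,
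\[
\frac1T\sum_{t<T}\sum_iv_i\,\E\rho_{it}\le\frac BT+\Big(\frac{3B}{\sqrt\kappa}+\frac{2G}{\sqrt{\gamma\eta}}\Big)\sqrt{\frac{\cC_T+\eta}T}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The point is that the sampling noise is of the order of the \emph{squared} loss, so it can be absorbed. Write $S_t=\sum_iv_i\rho_{it}^2$. Since $|u_{it}|\le\frac12$, we have $\frac12\le e^{u_{it}}\le1+u_{it}+u_{it}^2$. Using $\log z\le z-1$ and \eqref{eq:affinity},
\[
\E\Big[\log\frac{Z_{i,t+1}}{Z_{it}}\,\Big|\,\cF_t,(c_{jt})_j\Big]
\le\int(1-\kappa h_i^2)\,e^{u_{it}}\,d\mu_{it}-1
\le\int\Big(u_{it}+u_{it}^2-\frac\kappa2h_i^2\Big)d\mu_{it}.
\]
We now average over the actions and sum with weights $v_i$. The linear term gives $-\eta\langle\bar X_t,\cL\bar X_t\rangle_v=-\eta\cE(\bar X_t)$. For the quadratic term,
\[
u_{it}(\theta)^2\le\eta^2\|\varphi(\theta)\|^2\sum_ja_{ij}\|\varphi(c_{it})-\varphi(c_{jt})\|^2
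\le8\eta^2r(\theta)\sum_ja_{ij}\big(r(c_{it})+r(c_{jt})\big).
\]
Its contribution is thus at most $8\eta^2\sum_{i,j}v_ia_{ij}\rho_{it}(\rho_{it}+\rho_{jt})\le16\eta^2S_t$. Hence
\[
\E[V_{t+1}-V_t|\cF_t]\le-\eta\cE(\bar X_t)-\frac\kappa2H_t+16\eta^2S_t .
\]
Lemma~\ref{lem:transfer}, applied to the current beliefs, gives
\begin{equation}\label{eq:S}
S_t\le2B^2H_t+\frac{4G^2}\gamma\cE(\bar X_t).
\end{equation}
For $\eta\le\eta_0$ it follows that $16\eta^2S_t\le\frac\kappa4H_t+\frac\eta2\cE(\bar X_t)$. Summing over time and using Lemma~\ref{lem:conserve},
\[
\sum_{t<T}\E\Big[\frac\eta2\cE(\bar X_t)+\frac\kappa4H_t\Big]\le-\E V_T\le\cC_T .
\]
A second use of \eqref{eq:S} gives the stated bound. If $\Pi(\{\theta^*\})>0$, then $\cC_T\le-\log\Pi(\{\theta^*\})$ for all $T$, so $\sum_tS_t<\infty$ almost surely.

(ii) Take $s=0$ in \eqref{eq:two} and take expectations. By Lemma~\ref{lem:conserve} and $\E\log\Xi_{0,t}\le0$,
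\[
\eta\,\E\langle X_t,\cL N_t\rangle_v+\kappa t\,\E H_t\le\cC_T\qquad(0\le t<T),
\]
where the case $t=0$ is trivial. By reversibility $\cL$ is self-adjoint, so
\[
2\langle X_t,\cL N_t\rangle_v=\cE(N_{t+1})-\cE(N_t)-\cE(X_t).
\]
Put $R=\cC_T+\eta$. Summing over $t<T'$ gives
\begin{equation}\label{eq:rev}
\frac\eta2\,\E\,\cE(N_{T'})+\kappa\sum_{t<T'}t\,\E H_t\le RT'\qquad(1\le T'\le T).
\end{equation}
In particular, $\sum_{t=1}^{t'}t\,\E H_t\le2Rt'/\kappa$ for $1\le t'<T$. Abel summation against the decreasing weights $t^{-1/2}$ yields $\sum_{t=1}^{T-1}t^{1/2}\,\E H_t\le4R\sqrt T/\kappa$. By the Cauchy--Schwarz inequality and $H_0\le1$,
\[
\sum_{t<T}\sum_jv_j\,\E h_j(c_{jt})\le\sum_{t<T}\sqrt{\E H_t}\le1+\sqrt{8RT/\kappa}.
\]
From \eqref{eq:rev} we also have $\E\,\cE(N_T/T)\le2R/(\eta T)$. Apply Lemma~\ref{lem:transfer} with $\nu_i=\hat\mu_{iT}$ and $W=N_T/T$, and take expectations. Since $\E\int r\,d\hat\mu_{iT}=\frac1T\sum_{t<T}\E\rho_{it}$, the result follows.
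\end{proof}

\begin{corollary}\label{cor:rates}
\begin{enumerate}
\item[(a)] \emph{General models.} Use the Hellinger kernel and $\eta=\eta_0$, which then depends only on the network. If $\Pi(D\le\epsilon_T^2)\ge e^{-T\epsilon_T^2}$, then for an absolute constant $C$,
\[
\frac1T\sum_{t<T}\sum_iv_i\,\E\Big[\Big(\int\sum_jv_jh_j\,d\mu_{it}\Big)^2\Big]\le C\Big(\frac1\kappa+\frac{n^2}{\gamma^2}\Big)\epsilon_T^2 .
\]
\item[(b)] \emph{Many hypotheses.} Let $\Pi$ be uniform on $m$ states, and suppose that $\sum_jv_jh_j(\theta)\ge\delta$ for all $\theta\ne\theta^*$. On a reversible network, use the Hellinger kernel and $\eta=n/\gamma$. Then
\[
\frac1T\sum_{t<T}\sum_iv_i\,\Prob(c_{it}\ne\theta^*)\le\frac6\delta\sqrt{\frac{\log m+n/\gamma}{\kappa T}} .
\]
\item[(c)] \emph{Parametric models.} In the setting of Lemma~\ref{lem:kernels}(b), suppose that $\theta^*$ is an interior point, that $\Pi$ has a density bounded away from zero near $\theta^*$, and that $D(\theta^*+z)=O(|z|^2)$. Use the kernel $e^{-|\theta-\theta'|}$. For every sufficiently small fixed gain and every agent,
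\[
\sum_{t<T}\E\Big[\Big(\int|\theta-\theta^*|\,\mu_{it}(d\theta)\Big)^2\Big]=O(\log T).
\]
On a reversible network, $\frac1T\sum_{t<T}\E|c_{it}-\theta^*|=O\big(\sqrt{(\log T)/T}\big)$ for every gain.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:rate} with Lemma~\ref{lem:kernels}. In (a), $\cC_T\le2T\epsilon_T^2$. In (b), $\cC_T\le\log m$ and $\Prob(c_{it}\ne\theta^*)\le\E\rho_{it}/\delta$, and we use $\kappa\le1\le n/\gamma$. In (c), the choice $\epsilon=1/T$ gives $\cC_T\le\frac d2\log T+O(1)$, and $r(\theta)$ is at least a constant times $|\theta-\theta^*|$ on the compact set $\Theta$.
\end{proof}

\begin{remark}
Part (a) gives the precise sense in which the rate is centralized. The function $D$ is at most the Kullback--Leibler divergence between the laws of the whole signal profile. So, up to a constant factor in $\epsilon_T$, the hypothesis of (a) follows from the prior mass condition used in \cite{GGV} to prove that the posterior given all signals contracts at rate $\epsilon_T$. If signals are independent across agents, our loss $\sum_jv_jh_j$ is at least $\min_jv_j$ times the Hellinger distance between the laws of the profile. Every agent then inherits, in time average, each rate obtained in this way, including the minimax nonparametric rates. We do not claim that the dependence of the constants on the network is optimal.
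\end{remark}

Part (b) uses $O(\log m)$ rounds of $\lceil\log_2m\rceil$ bits each, whereas one full belief consists of $m$ numbers. Its kernel depends on all agents' likelihoods. We finish by showing that some such knowledge is necessary.

\begin{proposition}\label{prop:lower}
Let $n=2$ and $|\Theta|=m\ge2$. Suppose that each agent chooses her actions in $\Theta$ by any randomized rule that depends only on her own likelihood function, her own signals, and all past actions. Suppose also that the true state is declared within $T$ rounds with probability at least $2/3$, whenever every two distinct states are at Hellinger distance at least $1/3$ for some agent. Then $T=\Omega(m/\log m)$.
\end{proposition}

\begin{proof}
We use the following theorem of \cite{KS,Razborov}. If two players hold sets $U_1,U_2\subset[m]$ with $|U_1\cap U_2|\le1$, then any randomized protocol that decides whether the sets intersect, with success probability at least $2/3$, exchanges $\Omega(m)$ bits.

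Identify $\Theta$ with $[m]$. Player $i$ labels the states in $U_i$ by a new symbol $*$, and labels every other state by itself. She defines $l_i(\cdot|\theta)$ to output the label of $\theta$ with probability $\frac12$, and a uniform element of $\Theta\cup\{*\}$ otherwise. Different labels give total variation distance $\frac12$, and hence Hellinger distance at least $1/(2\sqrt2)>1/3$. Since $|U_1\cap U_2|\le1$, any two distinct states have different labels for some player.

Each player simulates her agent for $T$ rounds, drawing signals from the distribution with label $*$. The players exchange their actions and tell each other which declared states lie in their sets. They report an intersection if some declared state lies in both. On disjoint sets they never err. If $U_1\cap U_2=\{\theta^*\}$, the simulation has exactly the law of the process in state $\theta^*$, so they succeed with probability at least $2/3$. The protocol uses $O(T\log m)$ bits, which proves the claim.
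\end{proof}

\end{document}
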